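# The Cost of Simulating Quantum Broadcast Channels with EPR Pairs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Gao and Berta showed that multipartite mutual informations determine the one-way classical communication needed to simulate a memoryless quantum broadcast channel, if the sender may share arbitrary entangled states with each receiver. We study the same task, in finite dimensions and with vanishing diamond-norm error, when the shared states are unlimited EPR pairs. We give a regularized formula for the capacity region. For the least rate to any one receiver, the other rates being unrestricted, we give a single-letter formula with a quantum auxiliary system of unbounded dimension.

Our main result is that this rate is uncomputable. Consider exactly specified channels from one qubit to two receivers, for which the least rate under arbitrary entanglement is one bit. For any fixed $\varepsilon>0$ and $\kappa>1+\varepsilon$, it is undecidable whether the least rate with EPR pairs is at most $1+\varepsilon$ or at least $\kappa$. For two receivers and general input dimension, the least total rate cannot be approximated within any additive constant. In contrast, EPR pairs attain the whole mutual information region whenever the complementary channel is injective, as it is when the Choi operator has full rank.

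## 1. Introduction

The *quantum reverse Shannon theorem* [2, 3, 4] prices a noisy channel in noiseless bits: given free entanglement, the simulation cost is the channel's mutual information. Cheng, Gao and Berta [1] extended it to a broadcast channel $\mathcal N_{A\to B_1\cdots B_L}$. If receiver $\ell$ is sent $r_\ell$ bits per channel use, the capacity region is
$$
\mathcal C(\mathcal N)=\Big\{r\in\mathbb R^L:\ \sum_{\ell\in S}r_\ell\ge I(\mathcal N_{A\to B_S})\ \text{ for all }\varnothing\ne S\subseteq[L]\Big\},\tag{1.1}
$$
where $I$ is the multipartite mutual information of the channel. Each bound in (1.1) is the value of a convex program.

The simulation task in [1, Definition 5.1] is phrased in terms of "perfect entanglement". The protocol that attains (1.1), however, uses purifications of de Finetti mixtures, which in general are far from maximally entangled. The distinction is known to matter already for one receiver [3]. Since the EPR pair is the standard unit of entanglement, we ask:

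> *What does it cost to simulate a quantum broadcast channel when the sender shares unlimited EPR pairs, and nothing else, with each receiver?*

The obstacle is *entanglement spread* [5, 6]. Different inputs may call for different numbers of EPR pairs. The number of pairs left over then records the input and destroys superpositions, unless extra communication erases the record.

The sender can reduce this overhead in two ways. She can measure the environment of the channel, since inputs that the environment distinguishes need not stay coherent. She can also hand parts of the environment to the receivers, to even out their entropies. We prove that these two operations, applied to blocks of channel uses, are optimal. For a point-to-point channel the second one is useless. With two receivers, finding the best part to hand over is as hard as finding an entangled strategy for a nonlocal game. This happens even though the receivers share nothing with each other.

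### 1.1. Overview of Results

1) *Capacity region.* For any number of receivers, the EPR-assisted region is the regularization of an explicit entropic region (Theorem 4.1). No regularization is needed for coherent feedback simulation, or when the complementary channel $\mathcal N^c$ is injective. In the latter case the region equals (1.1) (Corollary 4.3).

2) *Least rate to one receiver.* If the other rates are unrestricted, the least rate to receiver $\ell$ is (Theorem 4.2)
$$
\Gamma_\ell(\mathcal N):=\sup_{\rho,\sigma:\ \mathcal N^c(\rho)=\mathcal N^c(\sigma)}\ \inf_{\Lambda_{E\to U}}\ \big[H(B_\ell U)_\rho-H(B_\ell U|R)_\sigma\big].\tag{1.2}
$$
Here $E$ is the environment of the whole broadcast channel, $R$ purifies the input, and $\Lambda$ is a channel with output of any finite dimension.

3) *Uncomputability.* For exactly specified channels from one qubit to two receivers with $I(\mathcal N_{A\to B_\ell})=1$, no algorithm distinguishes $\Gamma_\ell\le1+\varepsilon$ from $\Gamma_\ell\ge\kappa$ (Theorem 5.1). For two receivers and general input dimension, no algorithm approximates the least total rate within an additive constant (Corollary 5.2).

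By the first item, hard instances must have singular Choi operators, so their exact description matters. We do not decide whether the full region needs regularization in general.

### 1.2. Related Work

The closest work on EPR assistance is that of Bennett, Devetak, Harrow, Shor and Winter [3], which treats one receiver. They found the cost of coherent feedback simulation and showed that EPR pairs suffice when the environment determines the output entropy. They also exhibited a channel whose ordinary simulation costs more than its mutual information. The idea of giving part of the environment to the receiver appears there too, as a way to save entanglement. For Boolean functions, Coudron and Harrow [7] proved that restricting to EPR pairs changes bounded-error communication complexity by at most a constant factor.

Our protocol uses convex splitting [9] and the mean-zero decomposition of [1], with each term smoothed separately as in [10, 11]. It therefore needs no simultaneous typicality, which fails in general [12]. We also use the de Finetti reduction [13] and universal conditional typical projectors [14]. Our additivity proof is a chain-rule argument of the kind studied in [15].

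Undecidability enters through $\mathrm{MIP}^*=\mathrm{RE}$ [8]. Earlier undecidability results in Shannon theory include those for channels with memory [16] and for network coding [17]. Beigi and Gohari [18] showed that conditioning classical variables on a quantum auxiliary system is richer than classical conditioning, and raised the problem of bounding its dimension. Remark 5.6 shows that no computable bound exists for our formula.

## 2. Notation and Information Quantities

All systems are finite-dimensional and logarithms are binary. We write $\pi$ for a maximally mixed state and $\|\cdot\|$ for the operator norm. Trace distance is half the trace norm. The letter $S$ denotes a nonempty subset of $[L]$. A subscript $S$ means a tensor product for systems and local operators, a product for the integers $M_\ell,D_\ell$, and a sum for the rates $r_\ell,a_\ell$.

We allow the channel $\mathcal N_{A\to B_0B_1\cdots B_L}$ an output $B_0$ that stays with the sender. Fix a Stinespring isometry $V:A\to B_0\cdots B_LE$, and let $\mathcal N^c$ be the induced channel to $E$. Ordinary simulation is the case of trivial $B_0$. Coherent feedback simulation is the case of trivial $E$.

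Given a channel $\Lambda$ on $E$, an entropy with subscript $\rho$ is evaluated by applying $V$ and then $\Lambda$ to a purification $\psi_{RA}$ of $\rho$. In this notation,
$$
I(\mathcal N_{A\to B_S})=\max_\rho\Big[\sum_{\ell\in S}H(B_\ell)_\rho-H(B_S|R)_\rho\Big].
$$
Let $\Omega$ be the set of output states of $\mathcal N^c$, and let $\mathcal F(\omega):=\{\rho:\mathcal N^c(\rho)=\omega\}$. For $\omega\in\Omega$ and a channel $\Lambda_{E\to U_1\cdots U_L}$, define
$$
c_S(\omega,\Lambda):=\sum_{\ell\in S}\max_{\rho\in\mathcal F(\omega)}H(B_\ell U_\ell)_\rho-\min_{\sigma\in\mathcal F(\omega)}H(B_SU_S|R)_\sigma ,\tag{2.1}
$$
$$
\mathcal R(\mathcal N):=\bigcap_{\omega\in\Omega}\ \mathrm{cl}\bigcup_\Lambda\big\{r:\ r_S\ge c_S(\omega,\Lambda)\text{ for all }S\big\}.\tag{2.2}
$$
For states $\alpha_{XE}$ and $\beta_{YE}$ with $\alpha_E=\beta_E$, define
$$
\Delta(\alpha,\beta):=\inf_{\Lambda_{E\to U}}\big[H(XU)_{\Lambda(\alpha)}-H(YU)_{\Lambda(\beta)}\big].
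$$
The bracket equals $H(X|U)-H(Y|U)$, so $\Delta$ is finite. The next three lemmas are proved in Appendix A.

**Lemma 2.1 (Additivity).** *We have $\Delta(\alpha\otimes\alpha',\beta\otimes\beta')=\Delta(\alpha,\beta)+\Delta(\alpha',\beta')$. Consequently, $\Gamma_\ell(\mathcal N\otimes\mathcal N')\ge\Gamma_\ell(\mathcal N)+\Gamma_\ell(\mathcal N')$.*

**Lemma 2.2 (Universal typicality; cf. [13, 14]).**

*(a) Every permutation-invariant operator $Z\ge0$ on $A^n$ satisfies $\|Z\|\le\mathrm{poly}(n)\max_\rho\operatorname{Tr}[Z\rho^{\otimes n}]$.*

*(b) For systems $X,C$ and $b\in\mathbb R$, there are permutation-invariant projectors $\Pi$ on $(XC)^n$ that commute with every permutation-invariant operator on $C^n$ and satisfy $\operatorname{Tr}_{X^n}\Pi\le\mathrm{poly}(n)\,2^{nb}\,\mathbb 1$. For each $\delta>0$, the probability $\operatorname{Tr}[(\mathbb 1-\Pi)\tau^{\otimes n}]$ decays exponentially, uniformly over states with $H(X|C)_\tau\le b-\delta$.*

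**Lemma 2.3 (Dimension-free continuity).** *If two states $\alpha,\beta\le\nu\pi$ have trace distance at most $\varepsilon$, then $|H(\alpha)-H(\beta)|\le\varepsilon\log(\nu+1)+1$.*

## 3. Convex Splitting with EPR Pairs

**Definition 3.1 (EPR-assisted simulation).** An $(M_1,\dots,M_L)$ protocol for $\mathcal N$ consists of the following steps.

1. The sender shares any finite number of EPR pairs with each receiver.
2. She applies an instrument to $A$ and her halves of the pairs, producing $B_0$ and messages $m_\ell\in[M_\ell]$.
3. Receiver $\ell$ applies a channel to $m_\ell$ and his halves of the pairs, producing $B_\ell$.

The error is $\frac12\|\widehat{\mathcal N}-\mathcal N\|_\diamond$, where $\widehat{\mathcal N}$ is the resulting channel.

In this section, constants in $O(\cdot)$ depend only on $L$.

**Theorem 3.2 (One-shot achievability).** *Let $K:A\to CX_1\cdots X_L$ be an isometry, let the $M_\ell$ be positive integers, and let the $D_\ell$ be powers of two. Suppose that there are projectors $P_\ell$ on $X_\ell$ and projectors $\Pi_S$ on the whole output such that, for all $\ell$ and $S$,*
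$$
\operatorname{Tr}P_\ell\le D_\ell,\qquad \operatorname{Tr}_{X_S}\Pi_S\le\eta^2\frac{M_S}{D_S}\mathbb 1,\qquad\|(\mathbb 1-P_\ell)K\|\le\eta,\qquad\|(\mathbb 1-\Pi_S)K\|\le\eta .
$$
*Then $K$, with $C$ kept by the sender, has an $(M_1,\dots,M_L)$ protocol with error $O(\sqrt\eta)$.*

*Proof.* We may assume that $\eta$ is small. Enlarge $X_\ell$ and $P_\ell$ so that $\operatorname{Tr}P_\ell=D_\ell$, and put $\pi_\ell:=P_\ell/D_\ell$ and $P:=P_{[L]}$. The isometry $K':=PK(K^\dagger PK)^{-1/2}$ and the contractions $K_S:=P_S\Pi_SK$ are all within $O(\eta)$ of $K$.

*Operator bounds.* Fix a pure input $\psi_{RA}$. Let $\theta$ be the marginal of $K'\psi K'^\dagger$ on $RX_{[L]}$, and let $\theta^S$ be the marginal of $K_S\psi K_S^\dagger$ on $RX_S$. Then $\|\theta^S-\theta_{RX_S}\|_1=O(\eta)$.

The vector $\sum_i|i\rangle_R\otimes K_S|i\rangle$ has marginal $\operatorname{Tr}_{X_S}K_SK_S^\dagger\le\operatorname{Tr}_{X_S}\Pi_S$ on $CX_{S^c}$. Its marginal on $RX_S$ has the same nonzero eigenvalues and is supported in $\mathbb 1_R\otimes P_S$, so it is at most $\eta^2M_S\,\mathbb 1_R\otimes\pi_S$. Writing $|\psi\rangle=(Z\otimes\mathbb 1)\sum_i|ii\rangle$ with $ZZ^\dagger=\psi_R$ and conjugating by $Z$ gives
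$$
\theta^S\le\eta^2M_S\ \psi_R\otimes\pi_S.\tag{3.1}
$$

*Convex splitting.* Give receiver $\ell$ a row of $M_\ell$ registers, each a copy of the range of $P_\ell$. Let $\Theta_S$ be the map that places each $X_\ell$, $\ell\in S$, in an independent uniformly random position of its row, and fills all other registers of all rows with maximally mixed states. Put $T_S:=\prod_{\ell\in S}(\mathrm{id}-\pi_\ell\operatorname{Tr}_{X_\ell})$, and let $\tau:=\psi_R\otimes\bigotimes_\ell\pi_\ell^{\otimes M_\ell}$. Expanding the identity map on each $X_\ell$ as $(\mathrm{id}-\pi_\ell\operatorname{Tr}_{X_\ell})+\pi_\ell\operatorname{Tr}_{X_\ell}$ gives the mean-zero decomposition of [1]:
$$
\Theta_{[L]}(\theta)-\tau=\sum_{S\neq\varnothing}\Theta_ST_S(\theta_{RX_S}).
$$
The map $\Theta_ST_S$ increases the trace norm by a factor of at most $2^L$. We may thus replace $\theta_{RX_S}$ by $\theta^S$ in each term at a cost of $O(\eta)$.

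Restrict $R$ to the support of $\psi_R$. By Hölder's inequality, $\|Y\|_1\le\|Y\|_\tau:=\|\tau^{-1/4}Y\tau^{-1/4}\|_2$. The $M_S$ summands of $\Theta_ST_S(\theta^S)$ are orthogonal for this norm. Indeed, for any two of them there is a register on which one has zero partial trace and the other is proportional to the identity. Moreover, $T_S$ is an orthogonal projection for $\|\cdot\|_{\psi_R\otimes\pi_S}$. Hence, by (3.1),
$$
\|\Theta_ST_S(\theta^S)\|_1^2\le\frac1{M_S}\|\theta^S\|^2_{\psi_R\otimes\pi_S}\le\eta^2\operatorname{Tr}\theta^S\le\eta^2 .
$$
Since $\psi$ was arbitrary, the channel $\Theta_{[L]}(\operatorname{Tr}_CK'\cdot K'^\dagger)$ is within $O(\eta)$ in diamond norm of the channel that makes all registers maximally mixed.

*The protocol.* One dilation of the latter channel leaves $A$ with the sender and makes every register maximally entangled with her. This is the initial situation of Definition 3.1. One dilation of the former channel applies $K'$, places the outputs in a uniform superposition of positions $(m_\ell)_\ell$ recorded by the sender, and makes all other registers maximally entangled with her. By Fact A.1, she can turn the first dilation into the second up to error $O(\sqrt\eta)$ by a local channel. She then measures the positions and sends $m_\ell$ to receiver $\ell$, who outputs that register. ∎

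## 4. EPR-Assisted Quantum Broadcast Channel Simulation

A vector $r$ is *achievable* if $\mathcal N^{\otimes n}$ has protocols with error tending to zero and $\limsup_n\frac1n\log M_\ell\le r_\ell$ for all $\ell$. The capacity region $\mathcal C_{\rm EPR}(\mathcal N)$ is the closure of the set of achievable vectors.

**Theorem 4.1 (Capacity region).** *For every finite-dimensional broadcast channel,*
$$
\mathcal C_{\rm EPR}(\mathcal N)=\mathrm{cl}\bigcup_{k\ge1}\tfrac1k\,\mathcal R(\mathcal N^{\otimes k}).
$$

**Theorem 4.2 (Least rate to one receiver).** *The minimum of $r_\ell$ over $\mathcal C_{\rm EPR}(\mathcal N)$ equals $\Gamma_\ell(\mathcal N)$. It is attained with $r_i=2\log|B_i|$ for all $i\ne\ell$.*

**Corollary 4.3.** *(a) We always have $\mathcal C_{\rm EPR}(\mathcal N)\subseteq\mathcal C(\mathcal N)$. Equality holds if $\mathcal N^c$ is injective, and in particular if the Choi operator of $\mathcal N$ has full rank.*

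*(b) For coherent feedback simulation, $\mathcal C_{\rm EPR}(\mathcal N)$ is given by the inequalities*
$$
r_S\ge\sum_{\ell\in S}\max_\rho H(B_\ell)_\rho-\min_\sigma H(B_S|R)_\sigma\qquad\text{for all }S.
$$

**Remark 4.4.** Suppose that $L=1$ and $B_0$ is trivial. Then $RB_1$ purifies $E$, so $H(U|RB_1)$ is constant on $\mathcal F(\omega)$. Strong subadditivity gives $H(U|B_1)_\rho\ge H(U|RB_1)_\sigma$ for $\rho,\sigma\in\mathcal F(\omega)$. A trivial $U$ is therefore optimal in (1.2), which becomes a convex program. This is why Section 5 needs a second receiver.

### 4.1. Achievability

*Proof of the inclusion $\supseteq$ in Theorem 4.1.* By blocking, it suffices to show that $\mathcal R(\mathcal N)\subseteq\mathcal C_{\rm EPR}(\mathcal N)$. Fix $r\in\mathcal R(\mathcal N)$ and $\delta>0$, and write $X_\ell:=B_\ell U_\ell$.

*Step 1: finitely many splittings of the environment.* For each $\omega\in\Omega$, choose $\Lambda$ with $c_S(\omega,\Lambda)\le r_S+\delta$ for all $S$, and put $a_\ell:=\max_{\rho\in\mathcal F(\omega)}H(X_\ell)_\rho$. The inputs that violate one of the inequalities
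$$
H(X_\ell)_\rho<a_\ell+\delta,\qquad -H(X_S|R)_\rho<r_S-a_S+2\delta\tag{4.1}
$$
form a compact set disjoint from $\mathcal F(\omega)$. So (4.1) holds whenever $\mathcal N^c(\rho)$ lies in some open neighborhood of $\omega$. Finitely many of these neighborhoods $O_j$, with channels $\Lambda_j$, cover $\Omega$.

Appending an independent state of entropy $t$ to $U_\ell$ preserves (4.1) if we add $t$ to $a_\ell$. We may therefore assume that the numbers $a_\ell$ do not depend on $j$. Let $W_j:E\to U_0U_1\cdots U_L$ be Stinespring isometries of the $\Lambda_j$, embedded in common output spaces.

*Step 2: a weak measurement of the environment.* Take an informationally complete POVM $\{N_y\}$ on $E$ and define an isometry $T:E\to EY$ by
$$
T:=\sqrt{1-\gamma}\ \mathbb 1\otimes|\bot\rangle+\sqrt\gamma\sum_y\sqrt{N_y}\otimes|y\rangle .
$$
Put $V_j:=W_jTV$, $C:=B_0U_0Y$ and $C_S:=CX_{S^c}$. By purity, $H(X_S|C_S)=-H(X_S|R)$. By uniform continuity we can fix $\gamma>0$ so small that, whenever $\mathcal N^c(\rho)\in O_j$, the state $V_j\rho V_j^\dagger$ satisfies
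$$
H(X_\ell)\le a_\ell+2\delta,\qquad H(X_S|C_S)\le r_S-a_S+3\delta.\tag{4.2}
$$

Let $q_\omega$ be the distribution of $Y$ when $E$ is in state $\omega$. Then $\|q_\omega-q_{\omega'}\|_1$ is a metric for the topology of $\Omega$. Choose $\lambda>0$ such that each ball of radius $\lambda$ lies in some $O_j$. To a string $y^n$ with empirical distribution $\hat q$, assign a state $\hat\omega\in\Omega$ that minimizes $\|q_{\hat\omega}-\hat q\|_1$, and then an index $j$ such that $O_j$ contains the ball around $\hat\omega$. Both choices depend only on $\hat q$.

Let $Q_j$ be the permutation-invariant projector onto the strings assigned to $j$. If $\omega\notin O_j$, all these strings satisfy $\|\hat q-q_\omega\|_1\ge\lambda/2$. By Hoeffding's inequality, $Q_j$ has exponentially small probability on the input $\rho^{\otimes n}$, uniformly over $\rho$ with $\mathcal N^c(\rho)\notin O_j$.

Now define
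$$
K:=\sum_jQ_jV_j^{\otimes n}.
$$
This is $V^{\otimes n}$ followed by an isometry on $E^n$. A protocol for $K$ thus gives one for $\mathcal N^{\otimes n}$ by discarding systems locally.

*Step 3: the one-shot theorem.* Let $P_\ell$ be the projector of Lemma 2.2(b) for $X_\ell$, with trivial conditioning system and $b=a_\ell+3\delta$. Let $\Pi_S$ be the one for $X_S$ conditioned on $C_S$, with $b=r_S-a_S+4\delta$. Each such projector $\Pi$ commutes with every $Q_j$, so
$$
\operatorname{Tr}\big[K^\dagger(\mathbb 1-\Pi)K\rho^{\otimes n}\big]=\sum_j\operatorname{Tr}\big[Q_j(\mathbb 1-\Pi)(V_j\rho V_j^\dagger)^{\otimes n}\big].
$$
Every term is exponentially small, uniformly in $\rho$. This follows from (4.2) if $\mathcal N^c(\rho)\in O_j$, and from Step 2 otherwise. By Lemma 2.2(a), $\|(\mathbb 1-\Pi)K\|\to0$.

Take $D_\ell=2^{\lceil n(a_\ell+4\delta)\rceil}$ and $M_\ell=2^{\lceil n(r_\ell+10\delta)\rceil}$. For large $n$ we have $\operatorname{Tr}P_\ell\le D_\ell$ and
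$$
\operatorname{Tr}_{X_S^n}\Pi_S\le\mathrm{poly}(n)\,2^{-2\delta n}\,\frac{M_S}{D_S}\,\mathbb 1 .
$$
Theorem 3.2 applies with $\eta\to0$. Letting $\delta\to0$ completes the proof. ∎

### 4.2. Converse

The number of EPR pairs is unbounded, so the usual continuity bounds for entropy do not suffice. We use Lemma 2.3 instead.

*Proof of the inclusion $\subseteq$ in Theorem 4.1.* Consider protocols for $\mathcal N^{\otimes n}$ with $\log M_\ell=O(n)$ and error $\varepsilon=\varepsilon_n\to0$. In this proof, $A,R,B_\ell,E$ denote the $n$-fold systems, and $\Omega,\mathcal F,c_S$ refer to $\mathcal N^{\otimes n}$.

Let $T_\ell$, of dimension $D_\ell$, be receiver $\ell$'s share of the entanglement. Dilate his decoder to an isometry $m_\ell T_\ell\to B_\ell U_\ell$ with $|U_\ell|=M_\ell D_\ell|B_\ell|$, and put $U:=U_{[L]}$. Call the resulting states *actual*. The sender's instrument leaves $T_{[L]}$ maximally mixed and independent of $R$, and the messages are classical. So for every input, the actual state satisfies
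$$
H(B_\ell U_\ell)\le\log M_\ell D_\ell,\qquad H(B_SU_S|R)\ge H(T_S|R)=\log D_S.\tag{4.3}
$$
For the same reasons, the joint state of the messages and $T_{[L]}$ is at most $\mathbb 1/D_{[L]}$. Hence the actual state of $U$ is at most $\nu\pi_U$, where $\nu:=M_{[L]}|B_{[L]}|^2=2^{O(n)}$.

By Fact A.1, there is a channel $\Lambda_{E\to U}$ such that $V^{\otimes n}$ followed by $\Lambda$ reproduces every actual state within trace distance $\varepsilon':=\sqrt{2\varepsilon}$. Fix $\omega\in\Omega$, and let $Q$ project onto the eigenvalues of $\Lambda(\omega)$ above $2\nu/|U|$. Comparison with the actual state of any input in $\mathcal F(\omega)$ gives
$$
\operatorname{Tr}[Q\Lambda(\omega)]\le\varepsilon'+\frac{\nu\operatorname{Tr}Q}{|U|}\le\varepsilon'+\tfrac12\operatorname{Tr}[Q\Lambda(\omega)],
$$
so $\operatorname{Tr}[Q\Lambda(\omega)]\le2\varepsilon'$. Let $\Lambda'$ apply $\Lambda$, measure $\{Q,\mathbb 1-Q\}$, and replace $U$ by $\pi_U$ on the outcome $Q$. Then $\Lambda'(\omega)\le3\nu\pi_U$. By the gentle measurement lemma, for every input in $\mathcal F(\omega)$, the state on $RB_{[L]}U$ defined by $\Lambda'$ is within $O(\varepsilon^{1/4})$ of the actual state.

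Now write
$$
H(B_\ell U_\ell)=H(U_\ell)+H(B_\ell|U_\ell),\qquad H(B_SU_S|R)=H(U_S)+H(RB_S|U_S)-H(R).
$$
Between the two states, $H(R)$ is unchanged and every other term on the right changes by $O(n\varepsilon^{1/4})+O(1)$. For $H(U_\ell)$ and $H(U_S)$ this is Lemma 2.3. For the conditional entropies it is the Alicki–Fannes–Winter inequality [20], by which $H(X|Y)$ changes by at most $2t\log|X|+2$ at trace distance $t$.

Inserting (4.3) into (2.1), the terms $\log D_\ell$ cancel. We obtain $c_S(\omega,\Lambda')\le\log M_S+o(n)$, uniformly in $\omega$. Thus $(\log M_\ell+o(n))_\ell\in\mathcal R(\mathcal N^{\otimes n})$. Since this set is upward closed, the claim follows. ∎

### 4.3. Single-Letter Formulas

*Proof of Theorem 4.2.* Take $\ell=1$. By (2.2) and Lemma 2.1, every $r\in\mathcal R(\mathcal N^{\otimes k})$ satisfies $r_1\ge\Gamma_1(\mathcal N^{\otimes k})\ge k\Gamma_1(\mathcal N)$. Theorem 4.1 then gives the lower bound.

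For achievability, fix $\omega$. Each $\Lambda_{E\to U}$ defines a continuous function
$$
(\rho,\sigma)\mapsto H(B_1U)_\rho-H(B_1U|R)_\sigma
$$
on the compact convex set $\mathcal F(\omega)^2$. It is concave, because $-H(B_1U|R)$ is the entropy of $B_1U$ conditioned on all other outputs of a dilation. These functions form a convex set. Indeed, if we mix two channels and record the choice in $U$, the entropy of the choice cancels in the difference.

Sion's minimax theorem [21] now gives $\inf_\Lambda c_{\{1\}}(\omega,\Lambda)\le\Gamma_1(\mathcal N)$, with $U_2,\dots,U_L$ trivial. For such $\Lambda$, adding a receiver $i\ne1$ to a set $S$ raises $c_S$ by at most $2\log|B_i|$, where we set $c_\varnothing:=0$. Hence $(\Gamma_1,2\log|B_2|,\dots,2\log|B_L|)\in\mathcal R(\mathcal N)$. ∎

*Proof of Corollary 4.3.* (a) In (2.1) for $\mathcal N^{\otimes k}$, choose all inputs equal to $\rho^{\otimes k}$. The expression becomes a relative entropy to the product of the marginals, which cannot increase when the $U_\ell$ are discarded. This proves the inclusion.

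If $\mathcal N^c$ is injective, every $\mathcal F(\omega)$ is a single point, and trivial $U_\ell$ give $\mathcal C(\mathcal N)\subseteq\mathcal R(\mathcal N)$. If the Choi operator has full rank, the Kraus operators $K_i$ span all linear maps from input to output. The products $K_j^\dagger K_i$ then span all operators on $A$, so the entries $\operatorname{Tr}[K_j^\dagger K_i\rho]$ of $\mathcal N^c(\rho)$ determine $\rho$.

(b) If $E$ is trivial, $\Lambda$ prepares a fixed state and adds $\sum_{\ell\in S}H(U_\ell)-H(U_S)\ge0$ to $c_S$. So $\mathcal R(\mathcal N)$ is the stated region. Tensor-power inputs show that $\frac1k\mathcal R(\mathcal N^{\otimes k})$ is no larger. ∎

**Remark 4.5.** The bound $r_\ell\ge\Gamma_\ell$ holds for any shared state of all parties whose marginal at receiver $\ell$ is maximally mixed. To see this, merge the other receivers and a purifying system into the sender. This changes neither $E$ nor $\Gamma_\ell$, and the converse above holds for every dimension $D_\ell$. So the least rate remains $\Gamma_\ell$ if we add uniform common randomness, GHZ states, or EPR pairs between the receivers.

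## 5. Uncomputability

From now on $L=2$ and $B_0$ is trivial. A channel is given to an algorithm as a Stinespring isometry whose entries are square roots of nonnegative rationals.

**Theorem 5.1 (Uncomputability of the least rates).** *Fix rationals $\varepsilon>0$ and $\kappa>1+\varepsilon$. Consider two-receiver channels with $|A|=2$ and $I(\mathcal N_{A\to B_1})=I(\mathcal N_{A\to B_2})=1$. No algorithm decides between*
$$
\Gamma_1(\mathcal N),\,\Gamma_2(\mathcal N)\le1+\varepsilon\qquad\text{and}\qquad\Gamma_1(\mathcal N),\,\Gamma_2(\mathcal N)\ge\kappa,
$$
*even if it is required to halt only when one of the two cases holds.*

**Corollary 5.2 (Total rate).** *For no constant $t$ is there an algorithm that approximates $\min\{r_1+r_2:r\in\mathcal C_{\rm EPR}(\mathcal N)\}$ within additive error $t$ for all two-receiver channels.*

A *game* consists of a rational distribution $\mu$ on finitely many question pairs $(x,y)$, finite sets of answers $f$ and $g$, and a set of winning tuples $z=(x,y,f,g)$.

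**Fact 5.3 ($\mathrm{MIP}^*=\mathrm{RE}$ [8]).** *There is a computable map from Turing machines to games with the following properties.*

*(i) If the machine halts, there are projective measurements $\{P^x_f\}_f$ and $\{Q^y_g\}_g$ on some $\mathbb C^d$ such that, whenever $\mu(x,y)>0$, the operators $P^x_f$ and $Q^y_g$ commute, and their product is zero if $(x,y,f,g)$ loses.*

*(ii) Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

In (i), the measurements come from the value-one projective, consistent and commuting ("PCC") strategy constructed in [8, Section 12]. Consistency implies that they commute with the reduced state of that strategy, and we restrict them to its support.

### 5.1. An Entropic Test for Perfect Strategies

Call a distribution $p(z)$ *admissible* if its question marginal is $\mu$ and it is supported on winning tuples. For a classical-quantum extension $\xi_{XYFGU}$ of $p$, put
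$$
\Phi(\xi):=I(X:U)+I(Y:FU|X)+H(G|YU).
$$
All three terms are nonnegative. Let $\Phi(p)$ be the infimum over extensions with finite-dimensional $U$. Expanding the terms gives
$$
\Phi(\xi)=\big[H(XF|U)+H(YG|U)+H(\mu)\big]-\big[H(X|U)+H(Y|U)+H(XYF|U)\big].\tag{5.1}
$$
Let $s$ be the number of answer pairs.

**Lemma 5.4.** *In case (ii) of Fact 5.3, every admissible $p$ has $\Phi(p)\ge1/25$. In case (i), for each $\eta\in(0,1)$ and each integer $D\ge s/\eta$, there is an admissible $p$ with $\Phi(p)\le\eta\log s$ whose conditional probabilities $p(f,g|x,y)$ are multiples of $1/D$.*

*Proof.* *Case (ii).* Given an extension with $\Phi(\xi)=\phi$, we build a strategy. The players share a purification of $\xi_U$, and the second player holds $U$. We use standard entropy and fidelity inequalities from [22].

The squared fidelity of $\xi^x_U$ and $\xi_U$ is at least $2^{-D(\xi_U^x\|\xi_U)}\ge1-D(\xi_U^x\|\xi_U)$. By Uhlmann's theorem, on question $x$ the first player can produce an answer $F$ whose joint state with $U$ is within trace distance $D(\xi^x_U\|\xi_U)^{1/2}$ of $\xi^x_{FU}$. The average of this distance is at most $I(X:U)^{1/2}\le\sqrt\phi$.

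By Pinsker's inequality, $\sum_{x,y}\mu(x,y)|xy\rangle\langle xy|\otimes\xi^x_{FU}$ is within $I(Y:FU|X)^{1/2}\le\sqrt\phi$ of $\xi_{XYFU}$. The players thus reproduce $\xi_{XYFU}$ within $2\sqrt\phi$.

In the state $\xi$, a measurement of $U$ depending on $Y$ guesses $G$ with probability $2^{-H_{\min}(G|YU)}\ge2^{-H(G|YU)}\ge1-\phi$. A correct guess gives a winning tuple. If the second player answers with this measurement, the strategy wins with probability at least $1-\phi-2\sqrt\phi$. This exceeds $1/2$ when $\phi<1/25$.

*Case (i).* Define
$$
\xi^*:=\sum_z\mu(x,y)\,|z\rangle\langle z|\otimes P^x_fQ^y_g/d .
$$
This is a state, and its classical marginal $p^*$ is admissible. Given $(x,y)$, the state of $FU$ is $\sum_f|f\rangle\langle f|\otimes P^x_f/d$. It does not depend on $y$, and its marginal on $U$ is maximally mixed. Measuring $\{Q^y_g\}_g$ reveals $G$. Hence $\Phi(\xi^*)=0$.

Round each number $(1-\eta)p^*(f,g|x,y)$ up to a multiple of $1/D$. For each question pair the total is at most $1-\eta+s/D\le1$, and we put the missing mass on a winning answer pair. The result is $p=(1-\eta)p^*+\eta p'$ with $p'$ admissible.

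Extend $p$ by $(1-\eta)\xi^*+\eta\,p'\otimes|\bot\rangle\langle\bot|$, where $|\bot\rangle$ is orthogonal to $\mathbb C^d$. Since $U$ records the branch, (5.1) is the average of its values on the two branches. This average is $\eta\,[I(Y:F|X)+H(G|Y)]_{p'}\le\eta\log s$. ∎

### 5.2. The Broadcast Channel

The input qubit will select one of the two brackets in (5.1). Let $p$ be rational and admissible, and let $z'=(x',y')$ be an additional question pair. Define six functions $v_{cj}(z,z')$ as follows.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $c=0$ | $(x,f)$ | $(y,g)$ | $(x',y')$ |
| $c=1$ | $x$ | $y$ | $(x,y,f)$ |

Put
$$
|\varphi_c\rangle:=\sum_{j,z,z'}\sqrt{\frac{p(z)\mu(z')}{3}}\ \big|j,v_{cj}(z,z')\big\rangle_{B_1}\,|j,z,z'\rangle_{B_2}\,|z\rangle_E .
$$
For an integer $k\ge1$, let $\mathcal N_{p,k}$ be the channel with Stinespring isometry
$$
V|c\rangle:=|c\rangle_{B_1}|c\rangle_{B_2}\otimes|\varphi_c\rangle^{\otimes k},\qquad c\in\{0,1\},
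$$
where a subscript names the output to which a register belongs. Each marginal channel measures $c$ and prepares one of two orthogonal states. Hence both marginal channels have mutual information $1$.

The idea behind the table is as follows. Given a perfect strategy, the answers can be read off an entangled system $U$ that is present for both values of $c$. Only the questions then consume further EPR pairs, and the two rows contain the same total question entropy.

**Lemma 5.5.** *For $\ell=1,2$,*
$$
\tfrac k3\,\Phi(p)\le\Gamma_\ell(\mathcal N_{p,k})\le\tfrac k3\,\Phi(p)+1 .
$$

*Proof.* In $\varphi_c$, the system $B_2$ holds a copy of $(j,z,z')$. So the marginal on $B_1E$ is classical, and $j,z,z'$ are independent. Applying $\Lambda$ to $E$ produces the extension $\xi=\sum_zp(z)|z\rangle\langle z|\otimes\Lambda(|z\rangle\langle z|)$, and every classical-quantum extension of $p$ arises in this way. Conditioning on $j$ and using (5.1), we get
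$$
H(B_1U)_{\Lambda(\varphi_0)}-H(B_1U)_{\Lambda(\varphi_1)}=\tfrac13\Phi(\xi).
$$
Now let $\Lambda$ act on the environment of $\mathcal N_{p,k}$, and let $h_c(\Lambda)$ be the value of $H(B_\ell U)$ on the input $|c\rangle$. For $\ell=1$, Lemma 2.1 gives
$$
\inf_\Lambda\,[h_0(\Lambda)-h_1(\Lambda)]=\tfrac k3\Phi(p)\ge0.\tag{5.2}
$$
Equation (5.2) also holds for $\ell=2$. Indeed, $V|c\rangle$ is pure, so $H(B_2U)=H(B_1U')$ for a dilation $E\to UU'$ of $\Lambda$, and every channel is complementary to some channel.

The complementary channel of $\mathcal N_{p,k}$ is constant, so all pairs $\rho,\sigma$ are allowed in (1.2). The pair $|0\rangle,|1\rangle$ gives the lower bound.

For the upper bound, fix $\Lambda$. The other receiver holds a copy of $c$. Therefore, for any input, the state of $RB_\ell U$ has the form $\sum_cq_c\,\theta^c_R\otimes\tau^c_{B_\ell U}$, where $q$ is a distribution and $H(\tau^c)=h_c$. Since $h_0\ge h_1$ by (5.2), we have $H(B_\ell U)_\rho\le h_0+1$. Since $R$ can be prepared from $c$, data processing gives $H(B_\ell U|R)_\sigma\ge\sum_cq_ch_c\ge h_1$. Taking the infimum over $\Lambda$ finishes the proof. ∎

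### 5.3. The Reduction

*Proof of Theorem 5.1.* Suppose that such an algorithm exists. Given a Turing machine, compute its game from Fact 5.3. Put $k:=\lceil75\kappa\rceil$, choose a rational $\eta\in(0,1)$ with $\frac k3\eta\log s\le\varepsilon$, and put $D:=\lceil s/\eta\rceil$. List the finitely many admissible $p$ whose conditional probabilities are multiples of $1/D$. Run the algorithm on each $\mathcal N_{p,k}$, and accept if all runs report the second case.

If the machine does not halt, Lemmas 5.4 and 5.5 give $\Gamma_1,\Gamma_2\ge k/75\ge\kappa$ for every listed channel, so we accept. If it halts, some listed channel has $\Gamma_1,\Gamma_2\le1+\varepsilon$, so we do not accept. The non-halting machines would thus be recursively enumerable, which is false. ∎

*Proof of Corollary 5.2.* Given $\mathcal N$, choose an integer $w\ge4\log(|B_1||B_2|)$. Let $\mathcal S$ be the channel that measures an input $(i,m)\in\{1,2\}\times\{0,1\}^w$, gives $m$ to receiver $i$, and gives $0^w$ to the other receiver. Taking $\rho=\sigma$ uniform over the inputs with $i=\ell$ shows that $\Gamma_\ell(\mathcal S)\ge w$. By Lemma 2.1 and Theorem 4.2, every $r\in\mathcal C_{\rm EPR}(\mathcal N\otimes\mathcal S)$ satisfies $r_\ell\ge w+\Gamma_\ell(\mathcal N)$.

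Conversely, the rates $r_\ell=w+1+\Gamma_\ell(\mathcal N)$ suffice simultaneously. The sender measures the $n$ inputs of $\mathcal S$, sends all indices $i$ to both receivers, and sends each $m$ to its recipient. One link, known to everyone, then has at least $nw/2$ bits to spare. By Theorem 4.2, this allows a simulation of $\mathcal N^{\otimes n}$ at the least rate on the other link.

The least total rate of $\mathcal N\otimes\mathcal S$ is therefore within $2$ of $2w+\Gamma_1(\mathcal N)+\Gamma_2(\mathcal N)$. Approximating it within $t$ would contradict Theorem 5.1 for large $\kappa$. ∎

**Remark 5.6.** No computable function of the channel bounds the dimension of $U$ needed to come within one bit of the infimum in (1.2), even for $\rho=|0\rangle\langle0|$ and $\sigma=|1\rangle\langle1|$. Given such a bound, a search over a finite net of channels $\Lambda$ would approximate (5.2) within two bits. The reduction above would then recognize the non-halting machines.

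## Appendix A. Technical Lemmas

**Fact A.1 (Continuity of Stinespring dilations [19]).** *Let $V_i:A\to XY_i$, $i=1,2$, be isometries whose marginal channels to $X$ differ by at most $\varepsilon$ in diamond norm. Then there is a channel $\Lambda_{Y_1\to Y_2}$ with $\|\Lambda(V_1\cdot V_1^\dagger)-V_2\cdot V_2^\dagger\|_\diamond\le2\sqrt\varepsilon$.*

*Proof of Lemma 2.1.* Product channels give "$\le$". For any $\Lambda_{EE'\to U}$, the difference $H(XX'U)_{\alpha\otimes\alpha'}-H(YY'U)_{\beta\otimes\beta'}$ equals
$$
\big[H(XX'U)_{\alpha\otimes\alpha'}-H(YX'U)_{\beta\otimes\alpha'}\big]+\big[H(YX'U)_{\beta\otimes\alpha'}-H(YY'U)_{\beta\otimes\beta'}\big].
$$
The first bracket is at least $\Delta(\alpha,\beta)$, as witnessed by the channel $E\to X'U$ that appends $\alpha'$ and applies $\Lambda$. The second is at least $\Delta(\alpha',\beta')$, as witnessed by the channel $E'\to YU$ that appends $\beta$ and applies $\Lambda$.

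The infimum in (1.2) equals $\Delta(\alpha,\beta)+H(\sigma)$, where $\alpha$ is the state of $B_\ell E$ under $\rho$ and $\beta$ is the state of $RB_\ell E$ under $\sigma$. Restricting to product inputs gives the claim about $\Gamma_\ell$. ∎

*Proof of Lemma 2.2.* For a system $W$, let $\zeta_W:=\int\tau^{\otimes n}\,d\tau$, where $\tau$ is the marginal of a Haar-random pure state on two copies of $W$. By [13], every permutation-invariant state on $W^n$ is at most $d_n\zeta_W$, with $d_n:=(n+1)^{|W|^2}$. In particular $\zeta_W>0$. Applying this bound to the normalized projector onto the top eigenspace of $Z$ proves (a).

The operator $\zeta_W$ commutes with every tensor power of a unitary. By Schur–Weyl duality, it commutes with all permutation-invariant operators on $W^n$. Thus $\zeta_{XC}$ and $\mathbb 1\otimes\zeta_C$ commute, and the spectral projector
$$
\Pi:=\{\zeta_{XC}\ge2^{-nb}\,\mathbb 1\otimes\zeta_C\}
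$$
has the invariance and commutation properties in (b). Moreover, $\Pi\le2^{nb}\zeta_C^{-1/2}\zeta_{XC}\zeta_C^{-1/2}$ and $\operatorname{Tr}_{X^n}\zeta_{XC}\le\mathrm{poly}(n)\zeta_C$. This gives the bound on $\operatorname{Tr}_{X^n}\Pi$.

For $t\in(0,1)$, the domination bound and Hölder's inequality give, respectively,
$$
\operatorname{Tr}[\tau^{\otimes n}\zeta_W^{-t}]\le d_n^t\,2^{ntH_{1-t}(\tau)},\qquad\operatorname{Tr}[\tau^{\otimes n}\zeta_W^{t}]\le2^{-ntH_{1/(1-t)}(\tau)}.
$$
Here $H_\alpha$ is the Rényi entropy, which converges to $H$ uniformly in $\tau$ as $\alpha\to1$. Fix a small $t$. By Markov's inequality, the observable $-\frac1n\log\zeta_W$ lies within $\delta/2$ of $H(\tau)$, except with a probability that decays exponentially and uniformly in $\tau$. Applying this to the two commuting observables for $W=XC$ and $W=C$ proves the last claim. ∎

*Proof of Lemma 2.3.* Put $\theta:=(\beta+\pi)/2$. Since $D(\alpha\|\theta)\ge0$ and $D(\beta\|\theta)\le1$, we have $H(\alpha)-H(\beta)\le1+\operatorname{Tr}[(\beta-\alpha)\log\theta]$. The spectrum of $\log\theta$ lies in an interval of length $\log(\nu+1)$, so the trace is at most $\varepsilon\log(\nu+1)$. Exchanging $\alpha$ and $\beta$ completes the proof. ∎
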